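# MINIMAX EXPONENTS FOR NONPARAMETRIC REGRESSION WITH TOP-CODED PANEL COUNTS FROM MIXED POISSON PROCESSES

Claude

*Autonomous unpublished manuscript*

*Abstract:* Recurrent event studies often record only whether an event has occurred since the last visit, or a count cut off at a ceiling. We determine what this costs in the proportional mean model with a covariate function of smoothness $r$. The process is mixed Poisson, with a bounded exponential moment and an otherwise unrestricted frailty law. Visits are bounded in number, separated, and independent of the covariate and the events, and their gaps fill out intervals. The shape of the baseline is known or can be estimated accurately enough. For every ceiling of order $o(\log n)$, the minimax rate is $n^{-r\omega/(2r+\omega)+o(1)}$, where $\omega<1$ is a harmonic measure determined by the visit scheme and the moment bound. If about $n^\gamma$ random subjects are also counted exactly, the exponent is given by an obstacle problem, and the two sources together can be polynomially more accurate than either alone. If the frailty is independent of the covariate and the baseline shape and visit law are known, the covariate function regains the exponent $r/(2r+1)$, and any loss falls on the level of the baseline.

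*Key words and phrases:* Frailty, harmonic measure, minimax rate, panel binary data, panel count data, validation sample.

## 1. Introduction

In a panel count study, a recurrent event is monitored at a few visits and the number of events between visits is recorded. Often even this number is incomplete. An interviewer may ask only whether there has been an episode since the last call, or a questionnaire may close its scale with "four or more". We call such counts top-coded. The choice matters in the childhood wheezing study analyzed by Zhao et al. (2019). Yu et al. (2013) had studied recurrence there without using the number of episodes between calls. Zhao et al. returned to the counts in order to use the data more fully, and estimated a nonlinear effect of interleukin 5. How much do the counts contribute to the estimation of such an effect?

Methods for exact panel counts are well developed. Sun and Kalbfleisch (1995) and Wellner and Zhang (2000) estimated the mean function. Wellner and Zhang (2007) and Lu, Zhang and Huang (2009) treated linear covariate effects, and Hua, Zhang and Tu (2014) added a gamma frailty. Zhao et al. (2019) allowed an unknown covariate function of smoothness $r$ and obtained the rate $n^{-r/(2r+1)}$ under a model for the mean and an exponential moment condition. For yes/no responses, Liang et al. (2017) used a proportional intensity model, and Zhu et al. (2018) combined such responses with counts through a Poisson likelihood. Huynh (2026) compared binary and timed records in a Poisson abundance model. In these approaches the mean is tied to the probability of no event by a parametric formula. We know of no minimax theory for coarsened panel counts without such a formula.

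Without it, the problem is one of extrapolating a Laplace transform to the origin, and several ideas from that area are used below. Elbers and Ridder (1982) identified mixed hazard models through the behavior at the origin, and Ishwaran (1996) found rates slower than $n^{-1/2}$ in Weibull mixtures. Donoho and Liu (1991) related minimax rates to moduli of continuity, and Polyanskiy and Wu (2019) evaluated such moduli for mixtures by complex analysis. That harmonic measure governs analytic continuation is classical; see Ransford (1995) and Trefethen (2020). Brown and Grabovsky (2024) showed that a general completely monotone function cannot be extrapolated stably to the left of an interval. Our extrapolation is to the left, and the exponential moment makes it possible.

In this article we find the minimax exponent for mixed Poisson processes whose frailty law may depend on the covariate. We assume a bounded number of separated, noninformative visits whose gaps fill out intervals, and a baseline shape that is known or estimable. There are three conclusions.

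1. Top-coding lowers the exponent to $r\omega/(2r+\omega)$. No fixed ceiling improves on yes/no answers, and a ceiling of order $\log n$ is necessary and sufficient to restore $r/(2r+1)$.
2. Exact counts from about $n^\gamma$ subjects interact with the top-coded records. For $\gamma$ near one, the effective sample size is a weighted geometric mean of $n^\gamma$ and $n$.
3. When the frailty is independent of the covariate and the design is known, only the level of the baseline can lose accuracy in the exponent.

Section 2 gives the model and the estimators, and Section 3 states the results. Section 4 evaluates the exponents for one visit scheme, and Section 5 discusses limitations. The proofs are in the Supplementary Materials that follow.

## 2. Model and Estimators

Let $\mathbb N$ be a counting process on $[0,\tau]$, let $Z\in[0,1]$ have distribution $H$, and let $0=T_0<T_1<\cdots<T_K\le\tau$ be the visit times. The model of Zhao et al. (2019) with one covariate is
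$$E\{\mathbb N(t)\mid Z\}=\Lambda_0(t)\exp\{\beta_0(Z)\},\qquad \beta_0(0)=0. \tag{2.1}$$
Write $\Gamma=\Lambda_0/\Lambda_0(\tau)$ for the shape of the baseline, and put $m(z)=\Lambda_0(\tau)e^{\beta_0(z)}$.

For each of $n$ independent subjects we observe $Z$, $K$, the visit times and
$$Y_j=\min\{\mathbb N(T_j)-\mathbb N(T_{j-1}),\,\ell\},\qquad j=1,\dots,K.$$
The ceiling $\ell\ge1$ may depend on $n$, and $\ell=1$ gives yes/no answers.

In addition, each subject is independently *validated* ($A=1$) with probability $n^{\gamma-1}$, where $\gamma\in[0,1]$ is known. The whole path of a validated subject is recorded. Our estimators use only $\mathbb N(\tau)$ from that path, so ordinary panel counts suffice when $T_K=\tau$. All results for $\gamma=0$ also hold when nobody is validated; constraint (2.4) below is then dropped.

Model (2.1) alone is not identifiable from top-coded data, since events arriving in batches of size $\ell$ or $2\ell$ give the same records. We therefore assume that, given $Z$ and a latent $\xi\ge0$, the process is Poisson with mean function $\xi\Gamma$, where $E(\xi\mid Z)=m(Z)$. Let $L_z(s)=E(e^{-s\xi}\mid Z=z)$. For a nonempty $S\subset\{1,\dots,K\}$, put
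$$u_S=\sum_{j\in S}\{\Gamma(T_j)-\Gamma(T_{j-1})\},\qquad V_S=1\{Y_j=0\text{ for all }j\in S\}.$$
Write $p_k(F)=(-1)^kF^{(k)}(1)/k!$. For noninformative visits,
$$E(V_S\mid Z,K,T)=L_Z(u_S),\quad P\{\mathbb N(\tau)=k\mid Z\}=p_k(L_Z),\quad m(z)=-L_z'(0). \tag{2.2}$$
Thus yes/no answers measure $L_z$ on the support of $\nu=E\sum_S\delta_{u_S}$, while the target is a derivative at zero.

The moment condition C2 below makes $L_z$ bounded and analytic on $D=\{s\in\mathbb C:\operatorname{Re}s>-c\}$. Let $\mathcal A_n$ consist of the analytic functions $F$ on $D$ that are real on the real axis and satisfy $F(0)=1$ and $|F|\le\log n$. For a signed measure $\mu$ on $[0,1]$, let $\|\mu\|_*$ be the supremum of $\int\psi\,d\mu$ over 1-Lipschitz functions with $|\psi|\le1$.

Let $\hat\Gamma$ be a pilot estimator with values in $[0,1]$, $\hat\Gamma(0)=0$ and accuracy $n^{-\kappa}$. Let $\hat u_{iS}$ be the plug-in value of $u_{iS}$, projected onto $[0,1]$. Given weights $W=(W_i)$ and a bandwidth $h$, define $\mathcal C(W,h)$ as the set of $F\in\mathcal A_n$ such that
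$$\Big\|\sum_iW_i\sum_S\{V_{iS}-F(\hat u_{iS})\}\delta_{\hat u_{iS}}\Big\|_*\le\{(nh)^{-1/2}+n^{-\kappa}\}\log^3n \tag{2.3}$$
and, for every integer $k\ge0$ with $(1+c)^k\le n^\gamma h$,
$$\Big|n^{1-\gamma}\sum_iA_iW_i1\{\mathbb N_i(\tau)=k\}-p_k(F)\Big|\le\frac{\log^2n}{\{n^\gamma h(1+c)^k\}^{1/2}}. \tag{2.4}$$
This set is convex and compact.

For $z\in\{0,1/n,\dots,1\}$, let $W(z,h)$ be the local polynomial weights at $z$, of degree $\lceil r\rceil-1$, with the uniform kernel on $[z-h,z+h]$. Put
$$I_h(z)=\{-F'(0):F\in\mathcal C(W(z,h),h)\}+[-h^r\log n,\ h^r\log n].$$
Following the interval intersection rule of Goldenshluger and Nemirovski (1997), let $\hat m(z)$ be the midpoint of $\bigcap_hI_h(z)$, where $h$ runs over the powers of two in $[n^{-1/2},1]$. Project it onto $[e^{-R},e^R]$, with $R$ as in C1, and set it to one if it is undefined. Extend $\hat m$ as a step function, and define
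$$\hat\beta(z)=\log\{\hat m(z)/\hat m(0)\},\qquad\hat\Lambda=\hat m(0)\hat\Gamma. \tag{2.5}$$
These estimators use only the yes/no part of the $Y_j$. They do not use $H$ or $\nu$.

## 3. Asymptotic Results

We use the metric of Zhao et al. (2019),
$$d^2=\|\hat\beta-\beta_0\|^2_{L_2(H)}+\|\hat\Lambda-\Lambda_0\|^2_{L_2(\mu_1)},\qquad\mu_1=E\sum_{j=1}^K\delta_{T_j},$$
and the following conditions.

**C1** $H$ has a density bounded away from zero and infinity on $[0,1]$. The function $\log m$ lies in the Hölder ball of order $r>1$ and radius $R$, where the norm includes the supremum norm.

**C2** $\mathbb N$ is mixed Poisson as above, and $E(e^{c\xi}\mid Z=z)\le M$ for all $z$, where $c>0$ and $M>e^c$.

**C3** $\Gamma$ is continuous. The pair $(K,T)$ is independent of $(Z,\xi,\mathbb N)$, $1\le K\le k_0$, and all visits lie in $[\sigma,\tau]$.

**C4** The support $\mathcal U$ of $\nu$ lies in $(0,1]$. It is the union of a finite set and a nonempty finite union $\mathcal U^\circ$ of nondegenerate closed intervals. Lebesgue measure on $\mathcal U^\circ$ is absolutely continuous with respect to $\nu$.

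**C5** For some $\kappa\in(0,1/2]$, $P(\sup_{[\sigma,\tau]}|\hat\Gamma-\Gamma|>n^{-\kappa})=O(n^{-2})$ uniformly over $\mathcal P$.

Here $H$, $\Gamma$ and the visit law are fixed, and $\mathcal P$ is the class of conditional laws of $\xi$ given $Z$ that satisfy C1 and C2.

**Remark 1.** The bound in C2 says that $E\{(1+c)^{\mathbb N(\tau)}\mid Z\}\le M$, which is condition C10 of Zhao et al. (2019). As in (2.1), only the conditional mean is required to be smooth in $z$. Condition C4 says that visits are separated and that their gaps vary. Condition C5 holds with $\kappa=1/2$ when $\Gamma$ is known, for example when the event rate is constant in time. Theorem 4 treats unknown $\Gamma$.

Let $B=\{s:|s-1|\le\sqrt{1+c}\}$. This disc lies in $D$, and its interior contains $[0,1]$. For real $x$ and $y$, define
$$\Omega(x,y)=\inf\{v(0):\ v\ge0\text{ superharmonic on }D,\ v\ge x\text{ on }\mathcal U^\circ,\ v\ge y\text{ on }\partial B\}. \tag{3.1}$$
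The function $\Omega$ is nondecreasing and positively homogeneous. Adding a constant to $v$ shows that it is 1-Lipschitz for the maximum norm.

Let $\omega(s)$ be the harmonic measure of $\mathcal U^\circ$ in $D$, that is, the probability that planar Brownian motion from $s$ hits $\mathcal U^\circ$ before leaving $D$. Define $\omega_B(s)$ in the same way with $B$ in place of $D$. Write $\omega=\omega(0)$ and $\omega_B=\omega_B(0)$. Both lie in $(0,1)$.

For $x\ge\max(y,0)$ we have $\omega x\le\Omega(x,y)\le x$. Hence the equation
$$2r\eta=\Omega(1-\eta,\gamma-\eta) \tag{3.2}$$
has a unique root $\eta\in(0,1/(2r+1)]$. Put $\alpha=r\eta$.

**Theorem 1.** *Assume C1–C4. For every $\delta>0$ there is $a>0$ such that, if $\ell\le a\log n$, then for all large $n$*
$$\inf_{\tilde\beta}\sup_{\mathcal P}E\|\tilde\beta-\beta_0\|_{L_2(H)}^2\ge n^{-2\alpha-\delta}.$$
*The bound holds even if $H$, the visit law and $\Lambda_0=\Gamma$ are known.*

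**Theorem 2.** *Assume C1–C5 with $\kappa\ge(1-\eta)/2$. For every $\ell\ge1$ and $\delta>0$, the estimators (2.5) satisfy $\sup_{\mathcal P}Ed^2=O(n^{-2\alpha+\delta})$.*

Under these conditions the minimax rate is therefore $n^{-\alpha+o(1)}$ whenever $\ell=o(\log n)$. The next theorem evaluates $\alpha$.

**Theorem 3.** *Under C4,*
$$\alpha\ge\max\left\{\frac{r\omega}{2r+\omega},\ \frac{r\{\gamma+(1-\gamma)\omega_B\}}{2r+1}\right\}, \tag{3.3}$$
*and $\alpha<r/(2r+1)$ if $\gamma<1$. There are $\gamma_0>0$ and $\gamma_1<1$ such that $\alpha$ equals the first term for $\gamma\le\gamma_0$ and the second term for $\gamma\ge\gamma_1$.*

**Remark 2.** The validated subjects alone give the exponent $\gamma r/(2r+1)$. At $\gamma^*=(2r+1)\omega/(2r+\omega)<1$, this equals the exponent of the top-coded data alone. By (3.3), the combination exceeds both by at least $r(1-\gamma^*)\omega_B/(2r+1)$. For $\gamma\ge\gamma_1$, the study has the exponent of an exact-count study of size $(n^\gamma)^{1-\omega_B}n^{\omega_B}$.

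**Remark 3.** If $\ell\ge3\log n/\log(1+c)$, then with probability at least $1-Mn^{-2}$ no count reaches the ceiling. Since $E\{\mathbb N(T_K)\mid Z\}$ is proportional to $e^{\beta_0(Z)}$, local polynomial regression then estimates $\beta_0$ with exponent $r/(2r+1)$. By Theorems 1 and 3, a small enough multiple of $\log n$ does not suffice when $\gamma<1$.

The shape of the baseline can itself be learned from yes/no answers.

**Theorem 4.** *Assume C1–C3. Suppose that $\Gamma$ is Hölder of order $r'>1$ on $[\sigma,\tau]$, that $\Gamma'$ is bounded away from zero there, and that $\Gamma(\sigma)\le1/2$. Draw one pair of visits at random from each subject with $K\ge2$. Suppose that $P(K\ge2)>0$ and that, for some $0<g<(\tau-\sigma)/2$, this pair has a density bounded away from zero and infinity on*
$$\mathcal T=\{(t_1,t_2):\sigma\le t_1,\ t_1+g\le t_2\le\tau\}.$$
*Then an estimator that uses only $r'$, $\mathcal T$, the visit times and the yes/no answers satisfies C5 for every $\kappa<(r'-1)/(2r'+2)$.*

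Because $\eta>0$, a finite $r'$ always meets the requirement of Theorem 2.

Finally, let $\mathcal P_0\subset\mathcal P$ be the usual frailty model, in which $\xi/m(Z)$ is independent of $Z$.

**Theorem 5.** *Assume C1–C4 and $\ell=o(\log n)$. Suppose that a pilot satisfying C5 is available for every $\kappa<1/2$, and that some nondegenerate interval $I\subset\mathcal U$ is known. Over $\mathcal P_0$, the minimax root mean squared error is $n^{-r/(2r+1)+o(1)}$ for $\beta_0$ in $L_2(H)$. In the metric $d$ it is*
$$n^{-\min\{r/(2r+1),\ \Omega(1,\gamma)/2\}+o(1)}.$$

Without validation, $\Omega(1,0)=\omega$. Top-coding then leaves the exponent over $\mathcal P_0$ unchanged exactly when $\omega\ge2r/(2r+1)$.

**Remark 4.** Both extremes excluded by C4 can be described; the proofs are in Section S7.

(a) If $\mathcal U$ is a finite subset of $(0,1]$, as under a rigid schedule, then without validation $\beta_0$ is not identified over $\mathcal P$ for any fixed ceiling.

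(b) Suppose that Lebesgue measure on some $(0,b]$ is absolutely continuous with respect to $\nu$, as with the uniform visit times simulated by Zhao et al. (2019). Under C1–C3 and C5 with $\kappa\ge r/(2r+1)$, the estimators (2.5) then attain $n^{-r/(2r+1)+o(1)}$.

## 4. Numerical Illustration

The values in this section are evaluations of formulas, not simulation results. Suppose that $\mathcal U^\circ=[a_1,a_2]$. Let $\varphi$ be an increasing Möbius map of the domain onto the right half-plane. We take $\varphi(s)=s+c$ for $D$, and $\varphi(s)=(\sqrt{1+c}-1+s)/(\sqrt{1+c}+1-s)$ for $B$. The harmonic measure at zero is
$$\frac{Q\{\varphi(0)/\varphi(a_1)\}}{Q(1)},\qquad Q(w)=\int_0^w\frac{dt}{\sqrt{(1-t^2)(1-k^2t^2)}},\qquad k=\frac{\varphi(a_1)}{\varphi(a_2)}. \tag{4.1}$$
Indeed, $\operatorname{Re}Q$ is bounded and harmonic on the right half-plane slit along $[1,1/k]$. It vanishes on the imaginary axis and equals $Q(1)$ on the slit.

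Take $\tau=1$, $\Gamma(t)=t$ and two visits, uniformly distributed subject to $T_1\ge1/4$ and $T_2-T_1\ge1/4$. Then $\mathcal U=[1/4,1]$, and the conditions of Theorem 4 hold. With $c=1$, formula (4.1) gives $\omega\approx0.552$ and $\omega_B\approx0.370$.

Table 1. Exponents over $\mathcal P$ for $r=2$ and any fixed ceiling.

| $\gamma$ | Top-coded data alone | Validated subjects alone | Both |
|---|---|---|---|
| 0 | 0.242 | 0 | 0.242 |
| 0.6 | 0.242 | 0.240 | at least 0.299 |
| 0.8 | 0.242 | 0.320 | at least 0.349 |
| 1 | 0.242 | 0.400 | 0.400 |

Over $\mathcal P_0$ without validation, the exponent is $0.400$ for $\beta_0$ and $0.276$ in the metric $d$.

## 5. Discussion and Conclusions

When the frailty law is unknown and visits are separated, exact counts improve the exponent of the convergence rate. The results suggest two remedies when counts are hard to collect. One is to schedule some very short gaps. The other is to count a subsample exactly while keeping the yes/no answers of everyone else.

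We have determined exponents only, and the estimators are designed for the proofs rather than for computation. They require $c$ and $r$ to be known, and an unknown baseline must be smoother than the covariate function. We have not treated visits that depend on the covariate, or frailty laws that vary smoothly with it without forming a scale family. The exact multiple of $\log n$ at which a ceiling becomes harmless is also open.

## Supplementary Materials

Throughout, $C$ denotes a constant that does not depend on $n$, $\ell$ or the member of $\mathcal P$.

### S1. Two lemmas on analytic functions

The Green function of $D$ is $g_D(s,a)=\log|(s+\bar a+2c)/(s-a)|$. Besides the maximum principle and Harnack's inequality, we use two standard facts (Ransford (1995, Chapters 3–4); Armitage and Gardiner (2001, Chapters 5 and 7)).

(F1) Let $I\subset D$ be a nondegenerate compact real interval, and let $\varpi_s$ be the harmonic measure of $D\setminus I$ at $s$. Then $\varpi_s(I)\to1$ as $s\to I$. If $F$ is analytic on $D$ with $|F|\le1$, then $\log|F(s)|\le\int_I\log|F|\,d\varpi_s$.

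(F2) Let $v\ge0$ be superharmonic on $D$, and let $\mathcal K\subset D$ be a finite union of circles and nondegenerate compact segments. There is a finite measure $\varsigma$ on $\mathcal K$ whose potential $\int g_D(\cdot,a)\,d\varsigma(a)$ is at most $v$ on $D$ and equals $v$ on $\mathcal K$. This potential is the balayage of $v$.

**Lemma 1.** *Let $I\subset[0,1]$ be a nondegenerate closed interval on which Lebesgue measure is absolutely continuous with respect to $\nu$. For each $\delta\in(0,1)$ there is $C$ such that*
$$\sup_I|F|\le C\|F\nu\|_*^{1-\delta}$$
*for every analytic $F$ on $D$ that is real on the real axis and satisfies $|F|\le1$.*

*Proof.* Fix a small $\delta'>0$ and put $\epsilon^2=\int_IF^2d\nu$. We may assume $\epsilon>0$, since otherwise $F\equiv0$. By (F1), there is an ellipse $\mathcal E\subset D$ around $I$ on which $\varpi_s(I)\ge1-\delta'$.

On $I$, the measure $\varpi_s$ is dominated by the harmonic measure of the Riemann sphere slit along $I$. The Joukowski map shows that the latter is absolutely continuous. Hence $\varpi_s\ll\nu$ on $I$, uniformly in $s\in\mathcal E$ by Harnack's inequality. So there is $t$ such that every Borel set $J\subset I$ with $\nu(J)\le t^{-2}$ has $\varpi_s(J)\le\delta'$ for all $s\in\mathcal E$.

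By Chebyshev's inequality, this applies to $J=I\cap\{|F|>t\epsilon\}$. Now (F1) gives $|F|\le(t\epsilon)^{1-2\delta'}$ on $\mathcal E$; the bound is trivial if $t\epsilon\ge1$. By the maximum principle and Cauchy's estimate,
$$|F|+|F'|\le C\epsilon^{1-2\delta'}$$
on a fixed neighborhood of $I$.

Let $\chi\ge0$ be a Lipschitz cutoff that is supported in this neighborhood and equals one on $I$. Using $\chi F$ as a test function,
$$\epsilon^2\le\int\chi F^2d\nu\le C\epsilon^{1-2\delta'}\|F\nu\|_*.$$
Thus $\sup_I|F|\le C\|F\nu\|_*^{(1-2\delta')/(1+2\delta')}$, and $\delta'$ is arbitrary. ∎

**Lemma 2.** *Assume C4, and let $x>0$, $y\in\mathbb R$ and $\delta>0$. There are $c'>c$, $\varrho\in(0,1)$, $\lambda>0$ and a finite product*
$$\Pi(s)=\prod_j\frac{s-a_j}{s+\bar a_j+2c'},\qquad a_j\in\partial B\cup\mathcal U,$$
*with zeros closed under conjugation, such that $v=-\lambda\log|\Pi|$ has the following properties:*

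- *$v\ge x$ on the closed complex $\varrho$-neighborhood $\mathcal U_\varrho$ of $\mathcal U$;*
- *$v\ge y$ on $B'=\{s:|s-1|\le\sqrt{1+c'}\}$;*
- *$v(0)\le\Omega(x,y)+\delta$.*

*Proof.* Put $\delta'=\delta/6$. Choose a function admissible in (3.1) for $(x+3\delta',y+3\delta')$ whose value at zero is at most $\Omega(x,y)+4\delta'$. Apply (F2) with $\mathcal K=\partial B\cup\mathcal U^\circ$, and average the resulting measure $\varsigma$ with its conjugate.

The functions $\int\min\{g_D(\cdot,a),t\}\,d\varsigma(a)$ are continuous and increase with $t$ to the potential of $\varsigma$. By compactness, for some $t$ they exceed $x+2\delta'$ on $\mathcal U^\circ$ and $y+2\delta'$ on $\partial B$.

The truncated kernel is uniformly continuous on $\mathcal K\times\mathcal K$. The function $g_D(0,\cdot)$ is continuous on $\mathcal K$, because $0\notin\mathcal K$. We may therefore replace $\varsigma$ by a symmetric, finitely supported measure with rational masses, changing these integrals by at most $\delta'$. Add small rational masses at the isolated points of $\mathcal U$, which increases the potential at zero by less than $\delta'$.

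The new potential has the form $-\lambda\log|\Pi|$ with $c'=c$. It is below $\Omega(x,y)+\delta$ at zero, and it exceeds $x$ on $\mathcal U$. It exceeds $y$ on $\partial B$, and hence on $B$. These inequalities are strict, and $|\Pi|$ is jointly continuous in $(s,c')$. They therefore persist on small neighborhoods of $\mathcal U$ and $B$, and for $c'$ slightly larger than $c$. ∎

### S2. Proof of Theorem 1

**Lemma 3.** *Assume C3 and C4, and let $x>0$, $y\in\mathbb R$ and $\delta>0$. There is $C$ with the following property. For each $n$ there are laws $G_t$ on $[0,\infty)$, indexed by $|t|\le C^{-1}n^{-\Omega(x,y)/2-\delta}$, that have mean $1+t$ and satisfy $\int e^{cw}dG_t(w)\le M$. The Kullback–Leibler divergence between the observations of one subject with $\xi\sim G_t$ and with $\xi\sim G_{t'}$ is at most*
$$e^{C\ell}n^{-x}+Cn^{\gamma-1-y}.$$

*Proof.* Take $\Pi$ from Lemma 2. Put $q=\lceil\lambda(\log n)/2\rceil$ and
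$$F(s)=s\,\Pi(s)^q/(s+c'+1)^3.$$
Since $|\Pi|\le1$ on $\operatorname{Re}s\ge-c'$,
$$\sup_{\mathcal U_\varrho}|F|\le Cn^{-x/2},\qquad\sup_{B'}|F|\le Cn^{-y/2},\qquad|F'(0)|\ge C^{-1}n^{-\{\Omega(x,y)+\delta\}/2}. \tag{S.1}$$

*Construction.* The function $F$ is real and rational, vanishes at infinity, and has its poles in $\operatorname{Re}s<-c'$. It is therefore the Laplace transform of a real function $f$. Inversion along $\operatorname{Re}s=-c'$ gives $|f(w)|\le C_1e^{-c'w}$, with $C_1$ independent of $q$. Also $\int f=F(0)=0$ and $\int wf(w)\,dw=-F'(0)$.

Let
$$G_0=(1-\varepsilon)\delta_{w_0}+\varepsilon\operatorname{Exp}(c'),$$
where $\operatorname{Exp}(c')$ has rate $c'$ and $w_0$ makes the mean one. Since $M>e^c$, we can fix $\varepsilon>0$ so small that
$$(1-\varepsilon)e^{cw_0}+\tfrac32\,\varepsilon c'/(c'-c)\le M.$$
For $|\zeta|\le\varepsilon c'/(2C_1)$, the measure $G_0+\zeta f(w)\,dw$ is a probability law. It satisfies the moment bound, dominates $(\varepsilon/2)\operatorname{Exp}(c')$, and has mean $1-\zeta F'(0)$. By (S.1), these means cover the required range. This defines $G_t$.

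*Top-coded records.* Condition on the visits and write $u_j=u_{\{j\}}$. For nonempty $S$, consider the event that the increment equals $k_j$ for each $j\in S$. The contribution of $f$ to its probability is
$$F^{(|k|)}(u_S)\prod_{j\in S}\frac{(-u_j)^{k_j}}{k_j!},\qquad|k|=\sum_{j\in S}k_j.$$
By Cauchy's estimate and the multinomial theorem, its modulus is at most $\varrho^{-|k|}\sup_{\mathcal U_\varrho}|F|$.

Write the event $\{Y_j=\ell\}$ as the complement of $\{Y_j<\ell\}$. The probability of each value of $(Y_1,\dots,Y_K)$ is then a signed sum of at most $(\ell+1)^{k_0}$ such probabilities, with $|k|\le k_0\ell$. The term with $S=\emptyset$ is not changed by $f$, because $\int f=0$. Each cell probability therefore changes by at most $e^{C\ell}n^{-x/2}$.

The exponential component gives each cell a probability of at least
$$\frac\varepsilon2\cdot\frac{c'}{1+c'}\left(\frac{\min\mathcal U}{1+c'}\right)^{k_0\ell}.$$
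There are at most $(\ell+1)^{k_0}$ cells, so the $\chi^2$ divergence is at most $e^{C\ell}n^{-x}$.

*Validated records.* Given $\mathbb N(\tau)$, the event times are a sample from $\Gamma$ under every $G_t$. So only $\mathbb N(\tau)$ contributes to the divergence. The exponential component gives $P\{\mathbb N(\tau)=k\}\ge C^{-1}(1+c')^{-k}$. By Parseval's identity, the $\chi^2$ divergence is at most
$$C\sum_kp_k(F)^2(1+c')^k\le C\sup_{B'}|F|^2\le Cn^{-y}.$$
The Kullback–Leibler divergence is at most the $\chi^2$ divergence. Averaging over $A$ completes the proof. ∎

To prove Theorem 1, fix $\eta'>\eta$. Apply Lemma 3 with $x=1-\eta$, $y=\gamma-\eta$ and $\delta=r(\eta'-\eta)/2$. By (3.2), $G_t$ is available for $|t|\le C^{-1}n^{-r(\eta+\eta')/2}$.

Let $J=\lceil n^{\eta'}\rceil$, and let $\phi\ne0$ be smooth with compact support in $(0,1)$. For $\iota\in\{0,1\}^J$, put
$$t_\iota(z)=\epsilon_0J^{-r}\sum_{j=1}^J\iota_j\phi(Jz-j+1).$$
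Let $\xi$ have law $G_{t_\iota(z)}$ given $Z=z$. For small $\epsilon_0$ and large $n$, these laws belong to $\mathcal P$. They have $\Lambda_0=\Gamma$ and $\beta_0=\log(1+t_\iota)$.

Changing one coordinate of $\iota$ changes $\beta_0$ on one cell, by at least $C^{-1}J^{-2r-1}$ in squared $L_2(H)$ norm. The corresponding divergence for the whole sample is at most
$$C(n/J)(e^{C\ell}+1)n^{\eta-1}\le C(e^{C\ell}+1)n^{\eta-\eta'}.$$
This tends to zero if $\ell\le a\log n$ with $a$ small enough. Assouad's lemma (Tsybakov (2009, Theorem 2.12)) bounds the risk below by $C^{-1}J^{-2r}$. Since $\eta'>\eta$ was arbitrary, the theorem follows. ∎

### S3. Proof of Theorem 2

**Lemma 4.** *Assume C1–C3 and C5. Let $\mathcal U^\circ\subset(0,1]$ be any nonempty finite union of nondegenerate closed intervals on which Lebesgue measure is absolutely continuous with respect to $\nu$, and define $\Omega$ by (3.1). Condition on the covariates. Let $n^{-1/2}\le h\le1$, and let $W$ be a function of the covariates with*
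$$\sum_iW_i=1,\qquad\sum_i|W_i|\le C,\qquad\max_i|W_i|\le C/(nh). \tag{S.2}$$
*Put $\Phi=\sum_iW_iL_{Z_i}$, and define $x,y$ by $n^x=\min(nh,n^{2\kappa})$ and $n^y=n^\gamma h$. Fix $\delta>0$, and exclude the exceptional event of C5 and an event of conditional probability $O(n^{-4})$. Then, for large $n$, $\Phi\in\mathcal C(W,h)$, and every $F\in\mathcal C(W,h)$ satisfies*
$$\sup_{\mathcal U^\circ}|F-\Phi|\le n^{-x/2+\delta},\qquad|F'(0)-\Phi'(0)|\le n^{-\Omega(x,y)/2+2\delta}.$$

*Proof.* By C2 and (S.2), $\Phi\in\mathcal A_n$ for large $n$.

*The yes/no constraint.* Put
$$\hat\nu_0=\sum_iW_i\sum_S\delta_{u_{iS}},\qquad\hat\nu_1=\sum_iW_i\sum_SV_{iS}\delta_{u_{iS}}.$$
By (2.2) and C3, their conditional means are $\nu$ and $\Phi\nu$. Integration by parts gives
$$\|\mu\|_*\le|\mu([0,1])|+\int_0^1|\mu((t,1])|\,dt.$$
Hence the norms of the two centered measures have expectation at most $C(\sum W_i^2)^{1/2}\le C(nh)^{-1/2}$. Subject $i$ changes either norm by at most $C|W_i|$. By the bounded differences inequality, both norms are at most $(nh)^{-1/2}\log n$, except with probability $O(n^{-4})$.

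Every $F\in\mathcal A_n$ has $|F|+|F'|\le C\log n$ on $[0,1]$, and $|\hat u_{iS}-u_{iS}|\le2k_0n^{-\kappa}$. Thus, simultaneously for all $F\in\mathcal A_n$, the left side of (2.3) differs from $\|(\Phi-F)\nu\|_*$ by at most
$$C\{(nh)^{-1/2}+n^{-\kappa}\}\log^2n.$$
So $\Phi$ satisfies (2.3), and every $F$ satisfying (2.3) has $\|(F-\Phi)\nu\|_*\le Cn^{-x/2}\log^3n$. Apply Lemma 1 to $(F-\Phi)/(2\log n)$ on each component of $\mathcal U^\circ$. This gives the first bound.

*The validation constraint.* The sum in (2.4), including its factor $n^{1-\gamma}$, has conditional mean $p_k(\Phi)$. Since $p_k(L_z)\le M(1+c)^{-k}$, its variance is at most $Cn^{-y}(1+c)^{-k}$. When $(1+c)^k\le n^y$, each summand is at most
$$Cn^{-y}\le C\{n^y(1+c)^k\}^{-1/2}.$$
Bernstein's inequality and a union bound over $O(\log n)$ values of $k$ show that $\Phi$ satisfies (2.4), except with probability $O(n^{-4})$.

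For $F\in\mathcal C(W,h)$, expand $F-\Phi=\sum_kp_k(F-\Phi)(1-s)^k$. Use (2.4) for the terms with $(1+c)^k\le n^y$. For the other terms, use Cauchy's bound $|p_k(F-\Phi)|\le2(1+c)^{-k}\log n$. The result is
$$\sup_{\partial B}|F-\Phi|\le Cn^{-y/2}\log^3n.$$

*Extrapolation.* The function $\Psi(s)=\{F(s)-\Phi(s)\}/s$ is analytic on $D$. By the maximum principle it is bounded by $C_2\log n$ for some constant $C_2$. Unless $\Psi\equiv0$, the function
$$v=-\frac{\log\{|\Psi|/(C_2\log n)\}}{\log n}$$
is nonnegative and superharmonic. Both $\mathcal U^\circ$ and $\partial B$ stay away from zero. Hence, for large $n$, $v+\delta$ is admissible in (3.1) for $(x/2,y/2)$. It follows that $v(0)\ge\Omega(x,y)/2-\delta$. Since $\Psi(0)=F'(0)-\Phi'(0)$, the second bound follows. ∎

We now prove Theorem 2. By C1, the expected rescaled local Gram matrices have eigenvalues bounded away from zero, including at the boundary. Since $nh\ge n^{1/2}$, Bernstein's inequality shows that the empirical matrices do too, and that each window holds at most $Cnh$ subjects. This holds for all grid points and bandwidths with probability $1-O(n^{-2})$.

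On this event the weights $W(z,h)$ satisfy (S.2), vanish outside the window, and reproduce polynomials of degree $\lceil r\rceil-1$. The function $m$ has bounded Hölder norm of order $r$, so
$$-\Phi'(0)=\sum_iW_im(Z_i)=m(z)+O(h^r).$$
By Lemma 4 and a union bound, with probability $1-O(n^{-2})$ every $I_h(z)$ contains $m(z)$.

Take $h$ within a factor of two of $n^{-\eta}$. Because $2\kappa\ge1-\eta$, we have $x=1-\eta+o(1)$ and $y=\gamma-\eta+o(1)$. By (3.2) and Lemma 4, this $I_h(z)$ has length $O(n^{-\alpha+3\delta})$. The function $m$ is Lipschitz, so $\sup_z|\hat m(z)-m(z)|=O(n^{-\alpha+3\delta})$.

Also $\kappa\ge(1-\eta)/2\ge\alpha$, so the error in $\hat\Gamma$ is no larger. The loss is bounded on the exceptional event, and $\delta$ is arbitrary. ∎

### S4. Proof of Theorem 3

Put $x=1-\eta$ and $y=\gamma-\eta$. By the minimum principle, every admissible $v$ satisfies
$$v\ge x\,\omega(\cdot)\ \text{ on }D,\qquad v\ge y+(x-y)\omega_B(\cdot)\ \text{ on }B.$$
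Evaluating at zero and using (3.2) gives (3.3).

With $y_+=\max(y,0)$, the function $y_++(x-y_+)\omega(\cdot)$ is admissible. If $\gamma<1$, its value at zero is less than $x$. Hence $2r\eta<1-\eta$, that is, $\alpha<r/(2r+1)$.

Let $\eta_0=\omega/(2r+\omega)$ and $\gamma_0=\eta_0+(1-\eta_0)\min_{\partial B}\omega(\cdot)$. For $\gamma\le\gamma_0$, the function $(1-\eta_0)\omega(\cdot)$ is admissible for $(1-\eta_0,\gamma-\eta_0)$. So $\eta_0$ solves (3.2).

For the last claim, let $v_B$ be the harmonic measure of $B$ in $D$. Define
$$v=y+(x-y)\omega_B(\cdot)\ \text{ on }B,\qquad v=yv_B\ \text{ on }D\setminus B.$$
The two pieces agree on $\partial B$ and extend harmonically across it. The function $v$ is superharmonic provided that the normal derivatives satisfy
$$y|\partial_nv_B|\ge(x-y)|\partial_n\omega_B|\quad\text{on }\partial B.$$
By Hopf's lemma, $|\partial_nv_B|$ is bounded away from zero, and $|\partial_n\omega_B|$ is bounded. Since $x-y=1-\gamma$ and $y\ge\gamma-1/(2r+1)$, the inequality holds for $\gamma$ near one. Then $v$ is admissible, and $2r\eta=\gamma-\eta+(1-\gamma)\omega_B$. ∎

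### S5. Proof of Theorem 4

By C2, each derivative of $L_z$ is uniformly bounded on $[0,\infty)$. Jensen's inequality under the size-biased law gives, for $u\in[0,1]$,
$$-L_z'(u)\ge E(\xi e^{-\xi}\mid Z=z)\ge m(z)\exp\{-E(\xi^2\mid Z=z)/m(z)\}\ge C^{-1}. \tag{S.3}$$
The same bounds hold for $\bar L=EL_Z$.

Given the selected pair $(t_1,t_2)$, consider the indicators of no event in $(t_1,t_2]$, in $(0,t_1]$ and in $(0,t_2]$. Their means are
$$\pi(t_1,t_2)=\bar L\{\Gamma(t_2)-\Gamma(t_1)\},\qquad\pi_0(t_1),\qquad\pi_0(t_2),$$
where $\pi_0=\bar L\circ\Gamma$. All three have bounded Hölder norm of order $r'$ on $\mathcal T$.

Divide $\mathcal T$ into congruent triangles of diameter $b\asymp(\log n/n)^{1/(2r'+2)}$. On each, fit a polynomial of degree $\lceil r'\rceil-1$ by least squares, as in Stone (1982). Apply Bernstein's inequality to the rescaled Gram matrices and the noise terms. With probability $1-O(n^{-2})$, the three functions and their first derivatives are estimated uniformly within
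$$C\{b^{r'-1}+b^{-2}(\log n/n)^{1/2}\}\asymp\epsilon_n:=(\log n/n)^{(r'-1)/(2r'+2)}.$$
The intervals $[\sigma,\tau-g]$ and $[\sigma+g,\tau]$ overlap, so $\pi_0$ is estimated on all of $[\sigma,\tau]$. On these two intervals, respectively,
$$\frac{\Gamma'(t)}{\Gamma'(\tau)}=-\frac{\partial_1\pi(t,\tau)}{\partial_2\pi(t,\tau)},\qquad\frac{\Gamma'(t)}{\Gamma'(\sigma)}=-\frac{\partial_2\pi(\sigma,t)}{\partial_1\pi(\sigma,t)}.$$
The denominators are bounded away from zero by (S.3). Substitution and integration therefore estimate
$$\Theta(t)=\{1-\Gamma(t)\}/\Gamma'(\tau)$$
uniformly within $C\epsilon_n$.

Since $\Gamma(\sigma)\le1/2$, there is $t^*\in[\sigma,\tau]$ with $\Gamma(t^*)=1-\Gamma(\sigma)$. It solves $\pi_0(t^*)=\pi(\sigma,\tau)$, and $|\pi_0'|\ge C^{-1}$. Minimizing the estimated difference of the two sides locates $t^*$ within $C\epsilon_n$.

Finally, $\Theta(t^*)+\Theta(\sigma)=1/\Gamma'(\tau)$, so
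$$\Gamma=1-\Theta/\{\Theta(t^*)+\Theta(\sigma)\}.$$
The plug-in estimator, projected onto $[0,1]$, has error at most $C\epsilon_n$. ∎

### S6. Proof of Theorem 5

*Lower bounds.* Use the hypercube of Section S2 with $J=\lceil n^{1/(2r+1)}\rceil$ and $\xi=1+t_\iota(Z)$. These Poisson models belong to $\mathcal P_0$. Even with complete paths, neighbors have divergence at most $C\epsilon_0^2nJ^{-2r-1}$. For small $\epsilon_0$, Assouad's lemma gives the bound $C^{-1}n^{-r/(2r+1)}$ for $\beta_0$.

Next apply Lemma 3 with $x=1+\delta$ and $y=\gamma+\delta$. Let $\xi$ be independent of $Z$, with law $G_0$ or $G_t$, where $t$ is the largest available index. In both cases $\beta_0\equiv0$, and the baselines are $\Gamma$ and $(1+t)\Gamma$. The divergence for the whole sample is at most $(e^{C\ell}+C)n^{-\delta}$, which tends to zero. Also $t\ge C^{-1}n^{-\Omega(1,\gamma)/2-2\delta}$. Le Cam's two-point bound gives the second lower bound.

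*Upper bounds.* Take $\kappa>r/(2r+1)$ close to $1/2$. In $\mathcal P_0$ we have $L_z(u)=L\{m(z)u\}$, where $L$ is the Laplace transform of $\xi/m(Z)$. Thus $z\mapsto L_z(u)$ has bounded Hölder norm of order $r$, uniformly in $u\in[0,1]$.

Take $h=n^{-1/(2r+1)}$, and choose any $\hat F_z\in\mathcal C(W(z,h),h)$. By Lemma 4, with probability $1-O(n^{-2})$,
$$\sup_I|\hat F_z-L_z|\le Cn^{-r/(2r+1)+\delta}$$
at all grid points $z$.

Let $u_0$ be the midpoint of $I$. If $|z-z'|$ is below a constant that depends only on $R$ and $I$, then $u^*=u_0m(z)/m(z')$ lies in $I$. It solves $L_{z'}(u^*)=L_z(u_0)$. By (S.3), a minimizer of $|\hat F_{z'}(u)-\hat F_z(u_0)|$ over $I$ estimates $u^*$ within $Cn^{-r/(2r+1)+\delta}$.

Now $\log(u^*/u_0)=\beta_0(z)-\beta_0(z')$. Summing along a chain of boundedly many grid points from $0$ to $z$ gives an estimator of $\beta_0$ with uniform error $O(n^{-r/(2r+1)+\delta})$.

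Next apply Lemma 4 with $W_i=1/n$ and $h=1$. For any $F$ in the resulting set, $-F'(0)$ estimates
$$n^{-1}\sum_im(Z_i)=\Lambda_0(\tau)\,n^{-1}\sum_ie^{\beta_0(Z_i)}$$
within $n^{-\Omega(2\kappa,\gamma)/2+2\delta}$. Divide by the estimate of $n^{-1}\sum_ie^{\beta_0(Z_i)}$ and multiply by $\hat\Gamma$ to estimate $\Lambda_0$. Truncate both estimators to their known ranges. Letting $\kappa\uparrow1/2$ and $\delta\downarrow0$ gives the stated exponents. ∎

### S7. Proof of Remark 4

For (a), repeat the construction in Lemma 3 with any $c'>c$, one zero of $\Pi$ at each point of $\mathcal U$, and $q=k_0\ell+1$. The derivatives of $F$ of order at most $k_0\ell$ vanish on $\mathcal U$. So all the laws $G_t$ give the same top-coded distribution, whereas $F'(0)\ne0$. Letting $t$ be a small smooth function of $z$ with $t(0)=0$ changes $\beta_0$ without changing the law of the data.

For (b), apply Lemma 4 with $\mathcal U^\circ=[a_1,b]$ and $h\asymp n^{-1/(2r+1)}$, and use $\Omega(x,y)\ge\omega x$. The argument of Section S3 gives the exponent $\omega r/(2r+1)$. By (4.1), $\omega\to1$ as $a_1\downarrow0$, and the estimators do not depend on $a_1$. ∎
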